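\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}
\DeclareMathOperator{\Div}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[MLSGD with Risk Aversion Proportional to the Volume]
{Multilevel Stochastic Gradient Descent in Random Materials\\
with Risk Aversion Proportional to the Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

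\begin{abstract}
We consider the entropic-risk optimal control of an elliptic equation whose coefficient is a
random material with $N^d$ correlation cells and arbitrary fixed contrast.
The natural scale of the risk-aversion parameter is then $\theta\asymp N^d$, and at this scale
gradient estimators that reweight samples of the material need exponentially many samples.
We construct a multilevel estimator from clipped Langevin dynamics and prove that it yields the
optimal control to accuracy $\varepsilon$ at cost $N^d\varepsilon^{-\max\{2,\gamma\}}$,
up to powers of $|\log\varepsilon|$, for all $\theta\le cN^d|\log\varepsilon|^{-C}$.
Here $N^d\varepsilon^{-\gamma}$ is the cost of one PDE solve with energy error $\varepsilon$,
and no constant depends on $\theta$ or $N$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Composites, soils and biological tissues are commonly modeled as random media, and a control
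acting on such a medium should also work for unfavorable realizations.
Risk measures build this requirement into the objective of an optimization problem constrained by
a partial differential equation (PDE); see~\cite{HK} for a survey.
The entropic risk is a convenient choice, because it is smooth and moves from the mean to the worst
case as its parameter $\theta$ increases.
Its gradient is an average of adjoint states with weights $\exp(\theta\Phi)$, where $\Phi$ is the
tracking cost.

This average has been approximated by quasi-Monte Carlo rules~\cite{GKKSS} and by multilevel
Monte Carlo (MLMC) estimators~\cite{Giles} within the multilevel stochastic gradient descent
(MLSGD) method of~\cite{BS,BGSV}.
Baumgarten, Guth, Schneiderhan and Vanzan~\cite{BGSV} show that, for fixed $\theta$, an idealized
version of MLSGD has the complexity of a forward MLMC computation.
Their constants come from bounds on $\exp(\theta\Phi)$ and are exponential in $\theta$, and the
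growth of the batches with $\theta$ is a main obstacle in the computations of~\cite{BGSV,BKSSW}.
It reflects the familiar degeneracy of importance weights~\cite{APSS,CD}.
Taylor surrogates~\cite{APSG,LCCG} and adaptive importance sampling~\cite{AKLMU} have been developed
for other risk measures, but we know of no complexity bound that is robust in $\theta$ for
materials with a short correlation length.

For such materials, large values of $\theta$ are the relevant ones.
If the domain contains $N^d$ correlation cells, the state self-averages, and a change of the
macroscopic response has a probability that is exponentially small in $N^d$.
Guarding against it requires $\theta$ of the order $N^d$.
The question is whether the optimal control can be computed efficiently at this scale.

We make three contributions.
First, we replace the weights by a sampler.
The Gaussian coordinates of the material follow a Langevin dynamics whose drift is the clipped
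product of the state and adjoint gradients, and both the drift and the resulting adjoint are
estimated in a multilevel fashion.

Second, we prove that the method converges linearly and reaches accuracy $\varepsilon$ at cost
$N^d\varepsilon^{-\max\{2,\gamma\}}$, up to powers of $|\log\varepsilon|$, whenever
$\theta\le cN^d|\log\varepsilon|^{-C}$ (Theorem~\ref{thm:main}).
All constants are independent of $\theta$ and $N$, the contrast need not be small, and no
convexity or mixing property is assumed.
For $\theta=\kappa N^d$ with a small fixed $\kappa$, every accuracy down to $\exp(-\kappa^{-c})$ is
thus reached at a cost linear in $N^d$.

Third, we show that this is an exponential improvement (Theorem~\ref{thm:lower}).
In an example with the target of~\cite{BGSV}, risk aversion moves the optimal control by at least
$c\kappa$, and no convex combination of fewer than $\exp(c_\kappa N^d)$ sampled adjoints
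estimates the gradient to within half its norm.

Several ingredients have a history.
Langevin samplers inside an optimization loop are analyzed in~\cite{DDPV}, multilevel couplings of
Langevin chains in~\cite{GMSVZ}, and randomized levels in~\cite{RG}.
The standard guarantees for these samplers~\cite{Dal,DM} assume log-concavity.
Here this would call for a bound on the gradient of the state in every cell and every
realization, which is not available uniformly in $N$.
The closest precedent is the work of Nickl and Wang~\cite{NW}, who sample a PDE posterior through a
surrogate that agrees with it on a region of local log-concavity.
Our substitute for such a region comes from the large-scale regularity theory of
homogenization~\cite{AL,CP,AS,AD,GNO,AKM}.
Clipping keeps the dynamics uniformly close to a nominal sample of the material.
Large-scale $L^p$ estimates survive this perturbation and show that the clipping is almost never
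active. A stability estimate that needs regularity at only one of its two arguments then lets us
couple the clipped dynamics to the exact one.

Section~\ref{sec:problem} describes the problem and the method, and Section~\ref{sec:analysis}
contains the convergence and complexity analysis.
Implementation is discussed in Section~\ref{sec:implementation}.
The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:outlook} lists what
remains open.

\section{Risk-Averse Control of Random Materials}\label{sec:problem}

Let $\cD=(0,1)^d$ with $d\ge2$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm
and inner product of $L^2(\cD)$.
We divide $\cD$ into the $n=N^d$ \emph{cells} $(z+[0,1)^d)/N$, $z\in\{0,\dots,N-1\}^d$.
Let $(\xi_z)_{z\in\mathbb Z^d}$ be independent and uniform on $[-1,1]$, and call this the
\emph{nominal} law. For a fixed integer $r_0\ge0$ and a fixed function $\mathfrak a$, the coefficient is
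\begin{equation}\label{eq:coefficient}
  a(x,\xi)=\mathfrak a\bigl(Nx-z,(\xi_{z+k})_{|k|_\infty\le r_0}\bigr)
  \qquad\text{for $x$ in the cell $z$.}
\end{equation}
The main example is
\begin{equation}\label{eq:example}
  a(x,\xi)=\exp\Bigl(\sum_{z\in\mathbb Z^d}\xi_z\,\psi(Nx-z)\Bigr)
\end{equation}
with $\psi$ bounded and compactly supported.
Two indices are called \emph{near} if their $\ell^\infty$ distance is at most $r_0$.
Only the indices in the set $I$ of those near a cell enter the problem, and
$n\le|I|\le(2r_0+1)^dn$. On $\RR^I$ we use the maximum norm $|v|_\infty$ and
\[
  \langle v,w\rangle_n\coloneqq\frac1n\sum_{z\in I}v_zw_z,\qquad
  \|v\|_n^2\coloneqq\langle v,v\rangle_n .
\]
For a random element $Z$ of $\RR^I$, $L^2(\cD)$ or $\RR$, we write $\rms{Z}$ for the root mean
square of its norm.

Let $\Uad=\{u\in L^2(\cD):u_a\le u\le u_b\}$ with constants $u_a<u_b$, and let $g$ be a target.
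The state and the adjoint $y,q\in H^1_0(\cD)$ solve
\[
  -\Div(a\nabla y)=u,\qquad -\Div(a\nabla q)=y-g .
\]
With $\Phi\coloneqq\frac12\|y-g\|^2$ and $\lambda>0$, the problem is
\begin{equation}\label{eq:problem}
  \min_{u\in\Uad}\ \cJ_\theta(u)\coloneqq\cR_\theta(\Phi(u,\cdot))+\frac\lambda2\|u\|^2 .
\end{equation}

\subsection{Entropic risk measure}

The entropic risk is $\cR_\theta(Z)=\theta^{-1}\log\EE[\exp(\theta Z)]$ for $\theta>0$, and
$\cR_0=\EE$. The objective is differentiable and $\lambda$-strongly convex. Its minimizer
$u^\star_\theta$ satisfies
$u^\star_\theta=\Pi(u^\star_\theta-\tau\nabla\cJ_\theta(u^\star_\theta))$ for all $\tau>0$,
where $\Pi$ is the projection onto $\Uad$; see~\cite[Sec.~2]{BGSV}.

We write $\xi_z=\operatorname{erf}(\eta_z/\sqrt2)$, so that the nominal law of $\eta\in\RR^I$ is
standard Gaussian, and regard $a,y,q,\Phi$ as functions of $\eta$. Then
\begin{equation}\label{eq:gradient}
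  \nabla\cJ_\theta(u)=\EE_{\nu_u}[q]+\lambda u,\qquad
  \nu_u(\mathrm d\eta)\propto
  \exp\Bigl(\theta\Phi(u,\eta)-\frac12\sum_{z\in I}\eta_z^2\Bigr)\mathrm d\eta .
\end{equation}
With $\partial_z=\partial/\partial\eta_z$, set
\[
  \kappa\coloneqq\frac\theta n,\qquad
  b_z(u,\eta)\coloneqq n\,\partial_z\Phi=-n\int_\cD\partial_za\;\nabla y\cdot\nabla q\,\mathrm dx .
\]
The Gibbs measure $\nu_u$ is invariant for the Langevin equation
\begin{equation}\label{eq:langevin}
  \mathrm d\eta_t=\bigl(-\eta_t+\kappa\,b(u,\eta_t)\bigr)\mathrm dt+\sqrt2\,\mathrm dW_t .
\end{equation}

The ratio $\kappa$ is the effective risk aversion.
Under the assumptions of Section~\ref{sec:analysis}, $\Phi$ is Lipschitz in $|\xi|_\infty$
uniformly in $N$. For $\kappa\ge1$, the ball of radius $1/\kappa$ around a maximizer has
probability at least $(2\kappa)^{-|I|}$, so that $\max\Phi-\cR_\theta(\Phi)\le C\log(2\kappa)/\kappa$.
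Hence $\theta\gg N^d$ is already the worst-case regime.

\subsection{Optimization method}

Given an accuracy $\varepsilon\in(0,\frac12)$ and an integer $m$ to be fixed later, we set
\begin{equation}\label{eq:parameters}
  p\coloneqq4\lceil|\log\varepsilon|\rceil,\qquad T\coloneqq p^m,\qquad
  L\coloneqq\lceil\log_2(p/\varepsilon)\rceil,\qquad
  M_j\coloneqq\lceil p^2\varepsilon^{-2}4^{-j}\rceil .
\end{equation}
Note that $p\ge4$ and $e^{-p}\le\varepsilon^4$.
For a vector field $v$, let $[v]$ be the function that equals $(\fint|v|^2)^{1/2}$ on each cell,
the average being taken over that cell.
The clipping $\pi_Tv\coloneqq v\min\{1,T/[v]\}$ is a projection onto a ball in each cell, so
$[\pi_Tv-\pi_Tw]\le[v-w]$. The clipped drift is
\begin{equation}\label{eq:clipped}
  b^T_z(u,\eta)\coloneqq-n\int_\cD\partial_za\;\pi_T\nabla y\cdot\pi_T\nabla q\,\mathrm dx .
\end{equation}
Let $y_\ell,q_\ell$, $\ell\ge0$, be finite element approximations of $y,q$.
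Let $b^T_\ell$ be~\eqref{eq:clipped} with $y_\ell,q_\ell$ in place of $y,q$, and put $b^T_{-1}=0$.

Let $\zeta$ be the stationary Ornstein--Uhlenbeck process
$\mathrm d\zeta_t=-\zeta_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$ in $\RR^I$, so that every $\zeta_t$
has the nominal law.
The \emph{chain of index $j\ge0$} uses the step $h=4^{-j}$ and the times $t_k=kh\le p$.
It starts from $w_0=0$ and iterates
\begin{equation}\label{eq:chain}
  \eta^j_k=\zeta_{t_k}+w_k,\qquad
  B_k=\frac{(b^T_{\ell_k}-b^T_{\ell_k-1})(u,\eta^j_k)}{P_{\ell_k}},\qquad
  w_{k+1}=e^{-h}w_k+\kappa(1-e^{-h})B_k .
\end{equation}
The levels $\ell_k\in\{0,\dots,j\}$ are independent of each other and of $\zeta$, with
probabilities $P_\ell$ proportional to $4^{-\ell}$.
The output of the chain is $Q_j\coloneqq q_j(u,\eta^j_{p/h})$, and $Q_{-1}\coloneqq0$.
Our gradient estimator is
\begin{equation}\label{eq:estimator}
  \nabla\cJ^{\mathrm{ML}}(u)\coloneqq\sum_{j=0}^L\frac1{M_j}\sum_{i=1}^{M_j}
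  \bigl(Q_j-Q_{j-1}\bigr)^{(i)}+\lambda u .
\end{equation}
The differences are independent, and the two chains in each difference share the path $\zeta$.
From $u_0\in\Uad$, with fresh randomness in every step, we iterate
\begin{equation}\label{eq:iteration}
  u_{k+1}=\Pi\bigl(u_k-\tau\nabla\cJ^{\mathrm{ML}}(u_k)\bigr).
\end{equation}
No exponential weight and no quotient is ever formed.

\section{Convergence Analysis}\label{sec:analysis}

We work under the following assumptions.
\begin{enumerate}
  \item[a)] \emph{Material.} The function $\mathfrak a$ is measurable with values in
  $[\Lambda^{-1},\Lambda]$. It is $C^2$ in the parameters, with first and second derivatives bounded
  by $\Lambda$. The homogenized coefficient $\bar a$ of the nominal material is a scalar.
  This holds if the law of the material has the symmetries of the cube.
  \item[b)] \emph{Target.} $g\in L^\infty(\cD)$.
  \item[c)] \emph{Discretization.} There are $C_h,\gamma>0$ such that, for all $u\in\Uad$, $\eta$
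  and $\ell$, we have $y_\ell,q_\ell\in H^1_0(\cD)$ and
  \[
    \|\nabla(y-y_\ell)\|+\|\nabla(q-q_\ell)\|\le C_h2^{-\ell},
  \]
  and computing $y_\ell,q_\ell,b^T_\ell$ costs at most $C_hN^d2^{\gamma\ell}$.
\end{enumerate}
As in~\cite{BGSV}, we count the cost of the gradient estimates.
Assumption c) and the handling of the control are discussed in Section~\ref{sec:implementation}.
The \emph{data} are $d,r_0,\Lambda,\lambda,u_a,u_b,\|g\|_{L^\infty},C_h,\gamma$.

\begin{theorem}\label{thm:main}
There are $m\in\mathbb N$, $\tau>0$, $\rho\in(0,1)$ and $C$, depending only on the data, with the
following property. For all $N\ge1$, all $\varepsilon\in(0,\frac12)$ and all
\begin{equation}\label{eq:range}
  0<\theta\le N^d\,p^{-4m},\qquad p=4\lceil|\log\varepsilon|\rceil,
\end{equation}
the iterates~\eqref{eq:iteration} satisfy
\[
  \rms{u_k-u^\star_\theta}\le\rho^k\|u_0-u^\star_\theta\|+C\varepsilon .
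\]
A root mean square error $C\varepsilon$ is reached at an expected cost of at most
\[
  C\,|\log\varepsilon|^{6+\gamma}\,N^d\,\varepsilon^{-\max\{2,\gamma\}} .
\]
\end{theorem}

The proof occupies the rest of this section.
Constants $c,C$ depend only on the data, and they are independent of $m$ until $m$ is fixed in the
last step. Since $p\ge4$, any bound of the form $Cp^C$ is at most $p^m$ once $m$ is large.

The maximum principle~\cite[Thm.~8.16]{GT} and Meyers' estimate~\cite{Meyers}, applied after odd
reflection, give $\sigma>2$ such that
\begin{equation}\label{eq:apriori}
  \|y\|_{L^\infty}+\|\nabla y\|_{L^\sigma}+\|\nabla q\|_{L^\sigma}\le C
  \qquad\text{for all }u\in\Uad,\ \eta\in\RR^I .
\end{equation}
For $x$ in the cell $w$, the derivative $\partial_za(x,\eta)$ vanishes unless $z$ is near $w$, and
\begin{equation}\label{eq:da}
\begin{gathered}
  |\partial_za(x,\eta)|\le Ce^{-\eta_z^2/2},\\
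  |a(x,\eta)-a(x,\eta')|+|\partial_za(x,\eta)-\partial_za(x,\eta')|
  \le C\sum_{z'\text{ near }w}|\eta_{z'}-\eta'_{z'}| .
\end{gathered}
\end{equation}
In particular $|b^T|_\infty\le CT^2$.
For fixed $N$, both $b$ and $b^T$ are bounded and Lipschitz in $\eta$, so the differential
equations below are well posed.
The effect of the clipping is measured by the \emph{excess}
\[
  X(u,\eta)\coloneqq\bigl\|([\nabla y]-T/2)_+\bigr\|+\bigl\|([\nabla q]-T/2)_+\bigr\| .
\]

\subsection{Gradient bounds near the nominal material}

We first show that the excess is small for every material that is uniformly close to a nominal
sample. An \emph{$R$-box}, $R\in\mathbb N$, is a box made of cells, with between $R$ and $2R$ cells
along each side. If $N\ge R$, we fix a partition of $\cD$ into a grid of $R$-boxes.
For a box $Q$ and a coefficient $a$ with values in $[\Lambda^{-1},\Lambda]$, define the
homogenization defect
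\[
  \cH(Q,a)\coloneqq\sum_{i=1}^d\min_{\varphi_i,\chi_i}
  \fint_Qa^{-1}\bigl|a(e_i+\nabla\varphi_i)-\bar ae_i-\chi_i\bigr|^2 .
\]
Here $\varphi_i\in H^1_0(Q)$, and $\chi_i\in L^2(Q;\RR^d)$ is orthogonal to $\nabla v$ for all
$v\in H^1(Q)$. Expanding the square gives
\begin{equation}\label{eq:defect}
  \cH(Q,a)=\sum_{i=1}^d\Bigl(\min_{\varphi_i}\fint_Qa|e_i+\nabla\varphi_i|^2
  +\min_{\chi_i}\fint_Qa^{-1}|\bar ae_i+\chi_i|^2-2\bar a\Bigr).
\end{equation}
Consequently $0\le\cH\le C$, $\cH(Q,\bar a)=0$, the minimizers satisfy
$\fint_Q|\nabla\varphi_i|^2\le C$, and
$|\cH(Q,a)-\cH(Q,a')|\le C\|a-a'\|_{L^\infty}$.
Extending test fields by zero shows that $|Q|\,\cH(Q,a)$ is subadditive.

We use one result from stochastic homogenization, \cite[Thm.~2.4]{AKM}; see also~\cite{AS}.
For a $\mathbb Z^d$-stationary, uniformly elliptic coefficient with unit range of dependence, each
of the two minima in~\eqref{eq:defect} on the cube $(-3^k/2,3^k/2)^d$ converges to $\bar a$ in
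$L^1(\PP)$, with error at most $C3^{-k\alpha}$.
The exponent $\alpha\in(0,1]$ and $C$ depend only on $d$ and $\Lambda$.
Let $s_0\ge\sqrt d\,(2r_0+2)$ be an even integer.
After rescaling, the nominal material therefore satisfies $\EE[\cH(Q,a)]\le Cr^{-\alpha}$ on cubes
with $r=s_03^k$ cells per side.

\begin{lemma}\label{lem:defect}
For the nominal material, every $R$-box $Q$ and every $t>0$,
\[
  \EE[\cH(Q,a)]\le CR^{-\alpha/2},\qquad
  \PP\bigl(\cH(Q,a)>CR^{-\alpha/2}+t\bigr)\le\exp(-ct^2R^{d/2}).
\]
\end{lemma}

\begin{proof}
Since $\cH\le C$, we may assume that $R$ is large. Choose $r=s_03^k\in(\sqrt R/3,\sqrt R]$, and
pack $Q$ with cubes of $r$ cells per side, separated by $s_0$ cells.
There are at least $cR^{d/2}$ of them, their defects are independent, and they cover all but a
fraction $CR^{-1/2}$ of $Q$.
By subadditivity, $\cH(Q,a)$ is at most the average of their defects plus $CR^{-1/2}$.
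Taking expectations and applying Hoeffding's inequality gives the two claims.
\end{proof}

The defect controls averages of the flux, as in~\cite[Ch.~2]{AKM}.
Let $v\in H^1(Q)$ solve $-\Div(a\nabla v)=\Div f+w$ in $Q$.
Testing with $\varphi_i$ and using $\int_Q\chi_i\cdot\nabla v=0$, we find
\[
  \fint_Q(a-\bar a)\partial_iv
  =\fint_Q\nabla v\cdot\bigl(a(e_i+\nabla\varphi_i)-\bar ae_i-\chi_i\bigr)
  +\fint_Qf\cdot\nabla\varphi_i-\fint_Qw\varphi_i .
\]
With $[\,\cdot\,]_Q$ denoting the root mean square over $Q$, it follows that
\begin{equation}\label{eq:flux}
  \Bigl|\fint_Q(a-\bar a)\nabla v\Bigr|
  \le C\Bigl(\cH(Q,a)^{1/2}[\nabla v]_Q+[f]_Q+\operatorname{diam}(Q)\,[w]_Q\Bigr).
\end{equation}
The next lemma is a large-scale Calder\'on--Zygmund estimate in the spirit of~\cite{AL,CP,AD}.
We prove it because we need a polynomial dependence on the exponent.

\begin{lemma}\label{lem:cz}
There is $c_0>0$ such that the following holds for $N\ge R$.
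Let $a$ be any measurable coefficient with values in $[\Lambda^{-1},\Lambda]$ and
$\cH(Q,a)\le(c_0/p)^2$ for all boxes of the partition.
If $v\in H^1_0(\cD)$ solves $-\Div(a\nabla v)=w$, then
\[
  \bigl\|[\nabla v]\bigr\|_{L^p(\cD)}\le Cp\,(pR)^{d/2}\,\|w\|_{L^\infty}.
\]
\end{lemma}

\begin{proof}
Assume $\|w\|_{L^\infty}\le1$ and write $w=\Div f$ with $f=e_1\int_0^{x_1}w$, so that $|f|\le1$.
Rescale $v$ to $Nv(\cdot/N)$, which gives the cells unit size and preserves the size of $\nabla v$
and $f$. Reflect $v$ oddly, $a$ evenly and $f$ like $\nabla v$ across the faces.
We obtain a periodic solution of $-\Div(a\nabla v)=\Div f$ on $\RR^d$, and~\eqref{eq:flux} holds,
without the last term, on all reflected boxes.

Let $\|\cdot\|_p$ be the $L^p$ norm over a period with normalized measure, and let $S_rF(x)$ be the
root mean square of $F$ over the ball $B_r(x)$. For $r\le r'$ we have
\begin{equation}\label{eq:averages}
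  \|S_rF\|_p\le\|F\|_p,\qquad \|S_{r'}F\|_p\le2^{d/2}\|S_rF\|_p,\qquad
  S_rF\le(r'/r)^{d/2}S_{r'}F .
\end{equation}
The first two bounds follow from Jensen's inequality and
$(S_{r'}F)^2(x)\le2^d\fint_{B_{2r'}(x)}(S_rF)^2$.

Let $\phi_\varrho$ be a standard mollifier of radius $\varrho\ge2\sqrt d\,R$, and put
$v_\varrho=\phi_\varrho*v$ and $F=f+(a-\bar a)\nabla v$. Then
$-\bar a\Delta v_\varrho=\Div(\phi_\varrho*F)$.
On each box, $\phi_\varrho(x-\cdot)$ differs from a constant of size at most $C\varrho^{-d}$ by at
most $CR\varrho^{-d-1}$. Therefore~\eqref{eq:flux} gives
\[
  |\phi_\varrho*F|\le C\Bigl(\frac{c_0}p+\frac R\varrho\Bigr)S_{2\varrho}\nabla v+C,
\]
where we take $c_0\le1$.
The periodic operator $\nabla\Delta^{-1}\Div$ has norm at most $Cp$ on $L^p$, by the
Calder\'on--Zygmund theorem and transference; see~\cite[Ch.~II]{Stein} and~\cite[Ch.~VII]{SW}. Hence
\begin{equation}\label{eq:smooth-part}
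  \|\nabla v_\varrho\|_p\le C\Bigl(c_0+\frac{pR}\varrho\Bigr)\|S_{2\varrho}\nabla v\|_p+Cp .
\end{equation}

Now let $r=K\varrho$ with $K\ge2$. Apply Caccioppoli's inequality on $B_{2r}(x)$ to $v$ minus the
mean of $v_\varrho$ on this ball. Poincar\'e's inequality and
$S_{2r}(v-v_\varrho)\le C\varrho\,S_{3r}\nabla v$ give
\[
  S_r\nabla v\le C\,S_{2r}\nabla v_\varrho+CK^{-1}S_{3r}\nabla v+C .
\]
By~\eqref{eq:averages} and~\eqref{eq:smooth-part}, the finite number $S\coloneqq\|S_r\nabla v\|_p$
satisfies
\[
  S\le C_*\Bigl(K^{-1}+K^{d/2}\bigl(c_0+pR/\varrho\bigr)\Bigr)S+C_*p,
\]
with $C_*$ independent of $K$, $c_0$ and $\varrho$.
Choose $K$ large, then $c_0$ small and $\varrho=C'pR$ with $C'$ large, so that the factor in front of
$S$ is at most $\frac12$. Then $S\le Cp$, and the claim follows from
$[\nabla v]\le Cr^{d/2}S_r\nabla v$.
\end{proof}

\begin{proposition}\label{prop:excess}
Let $m$ be large. Let $\zeta$ be standard Gaussian in $\RR^I$, and let $\eta$ be any random vector
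with $|\eta-\zeta|_\infty\le p^{-m}$ almost surely. Then, for all $N$ and all $u\in\Uad$,
\[
  \rms{X(u,\eta)}\le CT\varepsilon^2 .
\]
\end{proposition}

\begin{proof}
Put $\delta=c_0/p$. By Lemma~\ref{lem:defect}, there is an integer $R\le p^C$ such that every $R$-box
satisfies
\[
  \PP\bigl(\cH(Q,a(\zeta))>\delta^2/2\bigr)\le e^{-2p}.
\]
If $N<R$, then $[\nabla y]+[\nabla q]\le CR^{d/2}\le T/2$ by~\eqref{eq:apriori}, and $X=0$.

Otherwise, let $B$ be the union of the boxes of the partition with $\cH(Q,a(\zeta))>\delta^2/2$, so
that $\EE|B|\le e^{-2p}$. We repair the material by setting $\hat a=\bar a$ on $B$ and
$\hat a=a(\eta)$ elsewhere. Since $\|a(\eta)-a(\zeta)\|_{L^\infty}\le Cp^{-m}$, we have
$\cH(Q,\hat a)\le\delta^2$ on every box when $m$ is large.

Let $v$ be $y(u,\eta)$ or $q(u,\eta)$, and let $\hat v$ solve the equation with the same right-hand
side and the coefficient $\hat a$. This right-hand side is bounded by~\eqref{eq:apriori}.
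For large $m$, Lemma~\ref{lem:cz} therefore gives $\|[\nabla\hat v]\|_{L^p}\le T/(2e)$, and so
\[
  \bigl\|([\nabla\hat v]-T/2)_+\bigr\|^2\le(T/2)^{2-p}\bigl\|[\nabla\hat v]\bigr\|_{L^p}^p\le T^2e^{-p}.
\]
The energy estimate and H\"older's inequality, with $p\ge4$, give
\[
  \|\nabla(v-\hat v)\|^2\le C\int_B[\nabla\hat v]^2\le CT^2|B|^{1/2}.
\]
Since $\EE|B|^{1/2}\le e^{-p}\le\varepsilon^4$, the claim follows.
\end{proof}

\subsection{Coupling with the Gibbs measure}

The point of the following estimates is that their right-hand sides involve the excess at only one
of the two arguments. The other argument is arbitrary.

\begin{lemma}\label{lem:stability}
Let $u,u'\in\Uad$ and $\eta,\eta'\in\RR^I$. Mark quantities at $(u',\eta')$ by a prime, and put
\[
  \Delta\coloneqq T\|\eta-\eta'\|_n+\|u-u'\|+X(u,\eta).
\]
Then
\begin{align}
  \|\nabla(y-y')\|+\|\nabla(q-q')\|&\le C\Delta,\label{eq:stab-solution}\\
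  \|b^T(u,\eta)-b^T(u',\eta')\|_n&\le CT\Delta,\label{eq:stab-drift}\\
  \|b^T_\ell(u,\eta)-b^T(u,\eta)\|_n&\le CT^22^{-\ell}.\label{eq:stab-fe}
\end{align}
Moreover, with $\sigma'\coloneqq\sigma/(\sigma-2)$ and
$Z(\eta)\coloneqq\bigl(\frac1n\sum_z|\eta_z|^{\sigma'}\mathbf 1_{\{|\eta_z|>p\}}\bigr)^{1/\sigma'}$,
\begin{equation}\label{eq:one-sided}
  \bigl\langle\eta'-\eta,\;b(u',\eta')-b^T(u',\eta')\bigr\rangle_n\le Cp\,\Delta^2+CZ(\eta).
\end{equation}
\end{lemma}

\begin{proof}
We have $-\Div(a'\nabla(y'-y))=u'-u+\Div((a'-a)\nabla y)$.
Splitting $\nabla y$ into $\pi_T\nabla y$ and a remainder, we obtain from~\eqref{eq:da}
\[
  \|(a'-a)\nabla y\|\le CT\|\eta-\eta'\|_n+C\bigl\|([\nabla y]-T)_+\bigr\|\le C\Delta .
\]
The energy estimate bounds $\|\nabla(y-y')\|$. The same argument applies to $q$, with $y'-y$ in place
of $u'-u$. This proves~\eqref{eq:stab-solution}.

The component $b^T_z$ is a sum of averages over the boundedly many cells near $z$.
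Changing the three factors in~\eqref{eq:clipped} one at a time shows that the left side
of~\eqref{eq:stab-drift} is at most
\[
  CT^2\|\eta-\eta'\|_n+CT\bigl(\|\nabla(y-y')\|+\|\nabla(q-q')\|\bigr).
\]
This gives~\eqref{eq:stab-drift}, and the same argument with assumption c) gives~\eqref{eq:stab-fe}.

For~\eqref{eq:one-sided}, let $\mu\coloneqq\max\{[\nabla y'],[\nabla q']\}$ and
$\omega\coloneqq\mu^2\mathbf 1_{\{\mu>T\}}$, and write $\omega_w$ for the value of $\omega$ on the cell
$w$. Clipping has no effect on cells with $\mu\le T$, so~\eqref{eq:da} yields
\[
  |b_z-b^T_z|(u',\eta')\le Ce^{-(\eta_z')^2/2}\sum_{w\text{ near }z}\omega_w .
\]
Since $\omega\le4(\mu-T/2)_+^2$, estimate~\eqref{eq:stab-solution} gives
$\int_\cD\omega\le4X(u',\eta')^2\le C\Delta^2$.
Also $\|\omega\|_{L^{\sigma/2}}\le C$ by~\eqref{eq:apriori}. Finally,
\[
  |\eta'_z-\eta_z|\,e^{-(\eta_z')^2/2}\le1+p+|\eta_z|\mathbf 1_{\{|\eta_z|>p\}} .
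\]
We sum over $z$ and treat the last term by H\"older's inequality with the conjugate exponents
$\sigma'$ and $\sigma/2$.
\end{proof}

From now on we assume~\eqref{eq:range}, that is, $\kappa\le T^{-4}$.
For $u\in\Uad$, the \emph{reference process} is the solution of
\begin{equation}\label{eq:reference}
  \eta_t=\zeta_t+\kappa\int_0^te^{-(t-s)}b^T(u,\eta_s)\,\mathrm ds .
\end{equation}
It solves~\eqref{eq:langevin} with $b^T$ in place of $b$.
For large $m$ we have $|\eta_t-\zeta_t|_\infty\le C\kappa T^2\le p^{-m}$ at all times.
Proposition~\ref{prop:excess}, Jensen's inequality and the Gaussian tail therefore give
\begin{equation}\label{eq:reference-good}
  \rms{X(u,\eta_t)}\le CT\varepsilon^2,\qquad \EE[Z(\eta_t)]\le Ce^{-p}\le C\varepsilon^4
  \qquad\text{for all }t\ge0 .
\end{equation}

\begin{proposition}\label{prop:gibbs}
If $m$ is large and~\eqref{eq:range} holds, then for all $u,u'\in\Uad$,
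\begin{align}
  \bigl\|\EE[q(u,\eta_p)]-\EE_{\nu_u}[q]\bigr\|&\le CT\varepsilon^2,\label{eq:bias}\\
  \|\nabla\cJ_\theta(u)-\nabla\cJ_\theta(u')\|&\le L_\cJ\|u-u'\|+CT\varepsilon^2,\label{eq:lipschitz}
\end{align}
where $L_\cJ\ge\lambda$ depends only on the data.
\end{proposition}

\begin{proof}
Let $\eta'_t$ solve the unclipped equation~\eqref{eq:langevin} with the same Brownian motion as
$\zeta$, starting from an independent $\eta'_0\sim\nu_u$. Then $\eta'_t\sim\nu_u$ for all $t$.
The noise cancels in the difference, so $V_t\coloneqq\|\eta'_t-\eta_t\|_n^2$ satisfies
\[
  \tfrac12\dot V=-V+\kappa\langle\eta'-\eta,\,b(\eta')-b^T(\eta')\rangle_n
  +\kappa\langle\eta'-\eta,\,b^T(\eta')-b^T(\eta)\rangle_n .
\]
By~\eqref{eq:one-sided} and~\eqref{eq:stab-drift}, with $X=X(u,\eta_t)$,
\[
  \tfrac12\dot V\le-V+C\kappa p\,(T^2V+X^2)+C\kappa Z(\eta_t).
\]
For large $m$ we have $C\kappa pT^2\le\frac12$.
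Gronwall's lemma and~\eqref{eq:reference-good} then give
\[
  \EE[V_t]\le e^{-t}\EE[V_0]+C\varepsilon^4 .
\]
Integration by parts shows that
$\EE_{\nu_u}\|\eta\|_n^2=|I|/n+\kappa\,\EE_{\nu_u}\langle\eta,b\rangle_n$.
By~\eqref{eq:da}, $|\langle\eta,b\rangle_n|\le C\|\nabla y\|\|\nabla q\|\le C$.
Hence $\EE[V_0]\le C$ and $\EE[V_p]\le C\varepsilon^4$.
Now~\eqref{eq:bias} follows from~\eqref{eq:stab-solution} and~\eqref{eq:reference-good}.

Next, let $\eta_t$ and $\tilde\eta_t$ be the reference processes for $u$ and $u'$, driven by the same
$\zeta$. The number $E\coloneqq\sup_t\rms{\eta_t-\tilde\eta_t}$ is finite.
By~\eqref{eq:reference}, \eqref{eq:stab-drift} and~\eqref{eq:reference-good},
\[
  E\le C\kappa T\bigl(TE+\|u-u'\|+T\varepsilon^2\bigr).
\]
For large $m$ this implies $TE\le\|u-u'\|+T\varepsilon^2$. Thus~\eqref{eq:stab-solution} gives
\[
  \rms{q(u,\eta_p)-q(u',\tilde\eta_p)}\le C\|u-u'\|+CT\varepsilon^2 .
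\]
Together with~\eqref{eq:bias} and~\eqref{eq:gradient}, this proves~\eqref{eq:lipschitz}.
\end{proof}

\subsection{Error and cost of the estimator}

The computed chains use inexact solves and random drifts with large weights, so they need not stay
uniformly close to $\zeta$. This causes no difficulty, because we always take the reference process
as the regular argument in Lemma~\ref{lem:stability}.

\begin{lemma}\label{lem:chain}
If $m$ is large and~\eqref{eq:range} holds, then the chain of index $j$ and the reference process
with the same $\zeta$ satisfy
\[
  \rms{Q_j-q(u,\eta_p)}\le C\bigl(\sqrt{j+1}\;2^{-j}+T\varepsilon^2\bigr).
\]
\end{lemma}

\begin{proof}
We omit the argument $u$. By~\eqref{eq:chain} and~\eqref{eq:reference},
\[
  \eta^j_K-\eta_{t_K}=\kappa\sum_{k<K}\int_{t_k}^{t_{k+1}}e^{-(t_K-s)}
  \bigl(B_k-b^T(\eta_s)\bigr)\mathrm ds .
\]
Let $E\coloneqq\max_K\rms{\eta^j_K-\eta_{t_K}}$, which is finite, and split
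\[
  B_k-b^T(\eta_s)=\bigl(B_k-b^T_j(\eta^j_k)\bigr)+(b^T_j-b^T)(\eta^j_k)
  +\bigl(b^T(\eta^j_k)-b^T(\eta_s)\bigr).
\]

Given $\zeta$ and $\ell_0,\dots,\ell_{k-1}$, the first term has mean zero.
By~\eqref{eq:stab-fe}, its second moment is at most
\[
  \sum_{\ell\le j}P_\ell^{-1}\|b^T_\ell-b^T_{\ell-1}\|_n^2\le CT^4(j+1).
\]
The weights $\int_{t_k}^{t_{k+1}}e^{-(t_K-s)}\mathrm ds$ are at most $h$ and sum to at most $1$.
By orthogonality, the first terms therefore contribute at most $C\kappa T^2\sqrt{(j+1)h}$.

The second term has norm at most $CT^22^{-j}$.
For the third, note that $\rms{\eta_s-\eta_{t_k}}\le C\sqrt h$.
Estimates~\eqref{eq:stab-drift} and~\eqref{eq:reference-good}, with the excess taken at $\eta_s$,
bound its root mean square by $CT^2(E+\sqrt h+\varepsilon^2)$. As $h=4^{-j}$, we arrive at
\[
  E\le C\kappa T^2\bigl(E+\sqrt{j+1}\;2^{-j}+\varepsilon^2\bigr).
\]
For large $m$ we absorb $E$ on the left. Since $\kappa T^3\le1$, this gives
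$TE\le C(\sqrt{j+1}\,2^{-j}+\varepsilon^2)$.
The claim follows from~\eqref{eq:stab-solution}, \eqref{eq:reference-good} and assumption c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $m$ so large that the preceding results hold. Constants may now depend on $m$.
Then $pT\varepsilon\le C$, $L+1\le Cp$ and $\varepsilon/(2p)\le2^{-L}\le\varepsilon/p$.
Lemma~\ref{lem:chain} thus gives
\[
  \rms{Q_j-q(u,\eta_p)}\le C\sqrt p\,2^{-j},\qquad
  \rms{Q_j-Q_{j-1}}^2\le Cp\,4^{-j}\qquad(0\le j\le L).
\]
The variance of~\eqref{eq:estimator} is at most $\sum_{j\le L}Cp\,4^{-j}/M_j\le C\varepsilon^2$.
By~\eqref{eq:bias}, its bias is at most $C\sqrt p\,2^{-L}+CT\varepsilon^2\le C\varepsilon$. Hence
\begin{equation}\label{eq:mse}
  \rms{\nabla\cJ^{\mathrm{ML}}(u)-\nabla\cJ_\theta(u)}\le C\varepsilon\qquad\text{for all }u\in\Uad .
\end{equation}

Put $v=u_k-u^\star_\theta$ and $G=\nabla\cJ_\theta(u_k)-\nabla\cJ_\theta(u^\star_\theta)$.
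Strong convexity gives $\langle G,v\rangle\ge\lambda\|v\|^2$, and~\eqref{eq:lipschitz} gives
$\|G\|^2\le2L_\cJ^2\|v\|^2+C\varepsilon^2$.
With $\tau=\lambda/(2L_\cJ^2)$ and $\rho^2=1-\lambda^2/(2L_\cJ^2)$, we obtain
$\|v-\tau G\|\le\rho\|v\|+C\varepsilon$.
The projection is nonexpansive, and~\eqref{eq:mse} holds conditionally on $u_k$. Therefore
\[
  \rms{u_{k+1}-u^\star_\theta}\le\rho\,\rms{u_k-u^\star_\theta}+C\varepsilon ,
\]
which proves the error bound.

Let $\gamma_+=\max\{\gamma-2,0\}$. A chain of index $j\le L$ has $p4^j$ steps, each of expected cost
at most
\[
  CN^d\sum_{\ell\le j}4^{-\ell}2^{\gamma\ell}\le Cp\,N^d2^{\gamma_+j}.
\]
Including the final solve, it costs at most $Cp^2N^d4^j2^{\gamma_+j}$.
Since $M_j\le Cp^2\varepsilon^{-2}4^{-j}$ for $j\le L$, one gradient estimate has expected cost at most
\[
  Cp^4N^d\varepsilon^{-2}\sum_{j\le L}2^{\gamma_+j}\le Cp^{5+\gamma}N^d\varepsilon^{-2-\gamma_+}.
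\]
Finally, $Cp$ iterations make $\rho^k\le\varepsilon$, and $p\le C|\log\varepsilon|$.
\end{proof}

\section{Algorithmic and Implementation Details}\label{sec:implementation}

\subsection{Sampling}

A step of~\eqref{eq:chain} needs the state and the adjoint on two consecutive levels, just as one
sample of the estimator in~\cite{BGSV} does.
All components of the drift are then obtained by one pass over the mesh.
The process $\zeta$ is simulated exactly by
$\zeta_{t+h}=e^{-h}\zeta_t+\sqrt{1-e^{-2h}}\,G$ with a standard Gaussian $G$, and the coarser chain
of a pair reads every fourth value.
Apart from the solver, a chain stores only a few vectors in $\RR^I$, and the pairs
in~\eqref{eq:estimator} can be run in parallel.
The batch sizes are deterministic, so the cost bound concerns the algorithm as stated and involves
no idealization.

\subsection{Discretization}

Suppose that $a$ and $\partial_za$ are Lipschitz in $x$ with constant $CN$, as they are
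in~\eqref{eq:example} for Lipschitz $\psi$.
Since $\cD$ is convex, $\|y\|_{H^2}+\|q\|_{H^2}\le CN$.
Piecewise linear elements on nested meshes of width $2^{-\ell}/N$, with a solver of optimal order,
then satisfy assumption c) with $\gamma=d$.
One-point quadrature in the drift changes $b^T_\ell$ by $O(T^22^{-\ell})$, which~\eqref{eq:stab-fe}
allows. The whole optimization thus costs $(N/\varepsilon)^d$ up to logarithms, the same as a single
solve with energy error $\varepsilon$.
Note that $\gamma$ refers to the energy error.
For fixed $\theta$ and $N$, the $L^2$ rates used in~\cite{BGSV} can give a smaller power of
$1/\varepsilon$.

In this setting the control can be kept piecewise constant on the mesh of level $L$, by taking
elementwise means of~\eqref{eq:estimator}.
Because $\EE_{\nu_u}[q]$ is bounded in $H^1$, this adds at most $C2^{-L}$ to~\eqref{eq:mse}.
The projection $\Pi$ and the load vectors on all levels then cost $O(N^d2^{dL})$ per iteration,
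which is within the bound of Theorem~\ref{thm:main}.

\section{Comparison with Nominal Sampling}\label{sec:lower}

It remains to show that risk aversion matters in the range~\eqref{eq:range}, and that reweighting
does not capture it.
Take the material~\eqref{eq:example}, where $\psi\ge0$ has the symmetries of the unit cell and is at
least $1$ on it. Let
\[
  g(x)=\prod_{i=1}^d\sin(2\pi x_i),\qquad\lambda=\Lambda^2,\qquad\Uad=\{|u|\le1\}.
\]
For $d=3$, this $g$ is the target in the experiments of~\cite{BGSV}.
We have $-\bar a\Delta g=\mu g$ with $\mu=4\pi^2d\,\bar a$. Put
\[
  \vartheta\coloneqq(1+\lambda\mu^2)^{-1}<\tfrac12,\qquad u^\circ\coloneqq\mu\vartheta g\in\Uad .
\]
Then $u^\circ$ is the optimal control for the constant coefficient $\bar a$, and its state is
$\vartheta g$.

\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property. For every $\kappa\in(0,1]$ there are $c_\kappa>0$ and
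$N_\kappa$ such that, for $N\ge N_\kappa$ and $\theta=\kappa N^d$:
\begin{enumerate}
  \item[(i)] $\|u^\star_\theta-u^\star_0\|\ge c\kappa$.
  \item[(ii)] Draw $M\le\exp(c_\kappa N^d)$ nominal samples $\eta^{(i)}$.
  With probability at least $1-\exp(-c_\kappa N^d)$, every convex combination $G$ of the vectors
  $q(u^\circ,\eta^{(i)})+\lambda u^\circ$ satisfies
  \[
    \|G-\nabla\cJ_\theta(u^\circ)\|\ge\tfrac12\|\nabla\cJ_\theta(u^\circ)\|\ge c\kappa .
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: nominal samples.}
Let $A=-\Div(a\nabla\,\cdot\,)$ with Dirichlet conditions, let $\|w\|=1$, and put $v=A^{-1}w$. Then
\[
  \langle w,\,g-\mu A^{-1}g\rangle=\int_\cD(a-\bar a)\nabla v\cdot\nabla g .
\]
Replacing $\nabla g$ by its mean on each $R$-box and using~\eqref{eq:flux}, we obtain
\[
  \|g-\mu A^{-1}g\|\le C\Bigl(\sum_Q|Q|\,\cH(Q,a)\Bigr)^{1/2}+\frac{CR}N .
\]
For large $R$, the boxes fall into $2^d$ classes within which the defects are independent.
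By Lemma~\ref{lem:defect} and Hoeffding's inequality, for every $\delta>0$ there is $c_\delta>0$ with
\begin{equation}\label{eq:concentration}
  \PP\bigl(\|g-\mu A^{-1}g\|>\delta\bigr)\le\exp(-c_\delta N^d)\qquad\text{for large }N .
\end{equation}
Outside this event, the control $u^\circ$ has $y=\vartheta g+O(\delta)$ and
$q=(\vartheta-1)g/\mu+O(\delta)$ in $L^2$. Since $\lambda u^\circ=(1-\vartheta)g/\mu$,
\begin{equation}\label{eq:sample-gradient}
  \|q+\lambda u^\circ\|\le C\delta .
\end{equation}
In particular $\nabla\cJ_0(u^\circ)\to0$ as $N\to\infty$, and strong convexity gives
$u^\star_0\to u^\circ$.

\emph{Step 2: a lower bound for the risk.}
For $s\in[0,1]$, let $a_s$ be the material in which every $\eta_z$ is replaced by $\eta_z+s$, and let
$\bar a_s$ be its homogenized coefficient. We claim that $\bar a_s\ge\bar a+cs$.
Work with unit cells, and let $\overline\EE$ denote the expectation of the average over the cell $0$.
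The classical cell formula says that $\bar a_s$ is the minimum of $\overline\EE[a_s|F|^2]$ over
stationary gradient fields $F$ with $\overline\EE[F]=e_1$; see~\cite[Ch.~7]{JKO}.
The minimizer has $\overline\EE|F|^2\le\Lambda^2$.
Fix $K$ such that $\Omega_K=\{|\eta_0|\le K\}$ satisfies $\Lambda\,\PP(\Omega_K^c)^{1/2}\le\frac12$.
Then $\overline\EE[\mathbf 1_{\Omega_K}F\cdot e_1]\ge\frac12$, and so
$\overline\EE[\mathbf 1_{\Omega_K}|F|^2]\ge\frac14$.
On the cell $0$ we have $a_s\ge a+cs\mathbf 1_{\Omega_K}$. Hence
$\bar a_s\ge\overline\EE[a|F|^2]+cs/4\ge\bar a+cs/4$, which proves the claim.

The proof of~\eqref{eq:concentration} applies to $a_s$ as well.
For this material, the state of $u^\circ$ therefore tends to $\vartheta(\bar a/\bar a_s)g$ in
probability. The shifted Gaussian law has relative entropy $|I|s^2/2$, and $|I|/N^d\to1$.
The Gibbs variational inequality gives
\[
  \liminf_{N\to\infty}\cR_\theta(\Phi(u^\circ,\cdot))
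  \ge\frac12\Bigl(1-\vartheta\frac{\bar a}{\bar a_s}\Bigr)^2\|g\|^2-\frac{s^2}{2\kappa}
  \ge\Phi^\circ+c_1s-\frac{s^2}{2\kappa},
\]
where $\Phi^\circ=\frac12(1-\vartheta)^2\|g\|^2$ and $c_1\in(0,1]$.
The choice $s=c_1\kappa$ makes the right side $\Phi^\circ+c_1^2\kappa/2$.

\emph{Step 3: the gradient and the control.}
Let $f(t)=(\sqrt{2t}-\frac12\|g\|)_+^2$. This function is nondecreasing and $2$-Lipschitz.
As $\vartheta<\frac12$, its derivative is bounded below by a positive constant on
$[\Phi^\circ,\infty)$. Since $\langle q,u\rangle=\langle y-g,y\rangle$, we have
\begin{align*}
  \langle\nabla\cJ_\theta(u),u\rangle
  &=\EE_{\nu_u}\|y-\tfrac12g\|^2-\tfrac14\|g\|^2+\lambda\|u\|^2\\
  &\ge f\bigl(\cR_\theta(\Phi(u,\cdot))\bigr)-\tfrac14\|g\|^2+\lambda\|u\|^2\eqqcolon\Gamma(u).
\end{align*}
Here we used Minkowski's inequality and $\EE_{\nu_u}[\Phi]\ge\cR_\theta(\Phi)$.
A direct calculation gives $f(\Phi^\circ)-\frac14\|g\|^2+\lambda\|u^\circ\|^2=0$.
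By Step 2, $\Gamma(u^\circ)\ge c\kappa$ for large $N$, and thus
$\|\nabla\cJ_\theta(u^\circ)\|\ge c\kappa$.
Assertion (ii) follows from~\eqref{eq:concentration}, \eqref{eq:sample-gradient} and a union bound,
with $\delta$ a small multiple of $\kappa$ and $c_\kappa=c_\delta/2$.

Since $0\in\Uad$, optimality gives
$\Gamma(u^\star_\theta)\le\langle\nabla\cJ_\theta(u^\star_\theta),u^\star_\theta\rangle\le0$.
The function $\Gamma$ is Lipschitz on $\Uad$, uniformly in $N$ and $\theta$, so
$\|u^\star_\theta-u^\circ\|\ge c\kappa$. Together with $u^\star_0\to u^\circ$, this proves (i).
\end{proof}

With exact solves, the gradient estimator of~\cite{BGSV} is a convex combination as in (ii).
The accuracy condition of~\cite[Thm.~3.1]{BGSV} requires a mean square error below
$\frac1{64}\|\nabla\cJ_\theta\|^2$.
At $u^\circ$ it therefore cannot be met with fewer than $\exp(c_\kappa N^d)$ samples.

\begin{corollary}
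In this example, let $\psi$ be Lipschitz, let $\kappa>0$ be sufficiently small, and let
$\theta=\kappa N^d$. For all large $N$, the risk-neutral control has error at least $c\kappa$, and
reweighting needs $\exp(c_\kappa N^d)$ nominal samples in the sense of Theorem~\ref{thm:lower}(ii).
The iteration~\eqref{eq:iteration} reaches a root mean square error $C\kappa^2$ at expected cost
$C_\kappa N^d$.
\end{corollary}

\begin{proof}
For small $\kappa$, the accuracy $\varepsilon=\kappa^2$ satisfies~\eqref{eq:range}.
Apply Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

\section{Outlook and Conclusion}\label{sec:outlook}

For random materials in the range~\eqref{eq:range}, the exponential dependence on the risk aversion
is caused by the estimator and can be removed.
Up to a fraction of the number of correlation cells, the entropic risk can be minimized at a
multilevel cost that is linear in this number and independent of $\theta$.

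Some questions remain open.
The admissible fraction decreases like a power of $1/|\log\varepsilon|$, and we do not know whether a
fixed fraction allows polynomial cost at every accuracy.
The exponent $m$ depends on the homogenization rate $\alpha$ and has not been optimized, and the
method has not been tested numerically.
The analysis assumes a finite range of dependence and a smooth dependence on the parameters.
It therefore covers neither the global Karhunen--Lo\`eve modes in the experiments of~\cite{BGSV} nor
the level-cut materials of~\cite{BKSSW}.
Finally, numerical homogenization of the chains may allow the factor $N^d$ to be removed as well.

\end{document}
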